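\documentclass[pre,aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arccot}{arccot}

\begin{document}

\title{Electrical synapses can sustain persistent states
in infinite populations of silent spiking neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Electrical synapses are known to destroy persistent states by synchronizing
the neurons that take part in them. We ask whether they can instead create a
stable persistent state in a population in which no cell fires on its own. We
consider globally coupled quadratic integrate-and-fire neurons in the
thermodynamic limit, with electrical coupling $g>0$, instantaneous chemical
coupling $J$, and a freely chosen distribution of input currents. We obtain an
explicit critical current $\eta_c(g,J)<0$. For every $J$, there are smooth
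distributions whose largest current is arbitrarily close to $\eta_c$ and which
support asynchronous firing that is nonlinearly stable against small, regular
perturbations. If the largest current is below $\eta_c$ and $J\le0$, then every
stationary state with a positive firing rate is linearly unstable, whatever
the shape of the distribution. For $J>0$ we prove this for states in which all
cells fire. Without chemical synapses, $\eta_c=-(1/4-1/\pi^2)g^2$. Inhibition
raises the threshold, but never above $-(1/12-1/(4\pi^2))g^2$. Thus, with
suitably tuned heterogeneity, gap junctions sustain firing in silent cells
against inhibition of any strength.
\end{abstract}

\maketitle

\section{Introduction}

A neuronal network may go on firing after the stimulus that activated it has
been removed. Such persistent states are usually attributed to recurrent
excitation, and electrical synapses are thought to work against them.
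Ermentrout showed that gap junctions synchronize the active cells, which then
become refractory together and fall silent~\cite{Erm06}.

This mechanism can be studied exactly in populations of quadratic
integrate-and-fire (QIF) neurons. Building on~\cite{MPR15,Lai15}, Pietras et
al.~\cite{PDR+19} derived firing rate equations for QIF neurons with both
types of synapses and Lorentzian distributed currents. They found that
electrical coupling destabilizes the persistent state in most of parameter
space. Without chemical coupling, bistability survives only in a small region
where at least half of the cells are self-oscillatory. Montbri\'o and
Paz\'o~\cite{MP20} later showed that asymmetric spikes act as an additional
chemical coupling. If this coupling is excitatory, collective oscillations can
occur with a majority of quiescent cells. Pietras and Montbri\'o~\cite{PM24}
described the stationary states for general distributions of currents. They
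also compared the dynamics for several unimodal families, and found that the
shape of the distribution matters once gap junctions are present.

These results suggest a question that Lorentzian heterogeneity cannot answer,
since its tails always contain self-oscillatory cells. Suppose that
\emph{every} neuron is silent in isolation, and that there is no excitation.
Can gap junctions keep the population firing in a stable, asynchronous way? If
so, how far below threshold may the neurons be? Diffusive coupling is known to
produce oscillations in small assemblies of silent cells with several state
variables~\cite{Sma74,MRS+97,GM21}. To our knowledge, the question has not
been raised for asynchronous states of globally coupled QIF neurons.

Here we answer it, in the thermodynamic limit and for instantaneous chemical
synapses, by optimizing over the distribution of currents. Stable persistent
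states of silent neurons do exist. When chemical coupling is absent or
inhibitory, we determine exactly how low the largest current in the population
can be. For excitatory coupling the construction still applies, and we prove
that it is optimal among states in which all cells fire.

In Section~\ref{secII} we present the model and explain why identical neurons
fail. In Section~\ref{secIII} we write the characteristic equation for
arbitrary heterogeneity. In Section~\ref{secIV} we state the results, and
examine them first without and then with chemical coupling.
Section~\ref{secV} discusses their scope. The proofs are given in
{\it Appendices A--C}.

\section{Silent neurons with electrical and chemical synapses}
\label{secII}

We use the model of~\cite{PDR+19}, with time measured in units of the membrane
time constant. A neuron with input current $\eta$ obeys
\begin{equation}
\dot V=V^2+\eta+g(v-V)+Jr,\qquad g>0,
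\label{qif}
\end{equation}
and is reset to $-\infty$ when it reaches $+\infty$. In the thermodynamic
limit, the conditional voltage density $\rho(V|\eta,t)$ satisfies
\begin{equation}
\partial_t\rho+\partial_V\big\{[V^2+\eta+g(v-V)+Jr]\,\rho\big\}=0 .
\label{cont}
\end{equation}
The firing rate $r$ is the flux through infinity, and $v$ is the principal
value of the mean voltage. Both are averaged over the distribution $h$ of
currents. We allow any probability measure $h$ with
$\int|\eta|^{1/2}dh<\infty$ and
$$\eta_+=\sup\operatorname{supp}h<\infty .$$
The neurons are \emph{silent} if $\eta_+<0$. A population of silent neurons
that starts with negative voltages never fires, because $\dot V=\eta+gv<0$ at
$V=0$. Any sustained activity therefore coexists with silence.

We abbreviate
\begin{equation}
j=J/\pi,\qquad \beta=\arg(j+ig)\in(0,\pi),
\end{equation}
so that $\beta=\pi/2$ without chemical synapses and $\beta>\pi/2$ for
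inhibition. In terms of $U=V-g/2$, see e.g.~\cite{PM24}, Eq.~\eqref{qif}
becomes
\begin{equation}
\dot U=U^2+\eta+I(t),\qquad I=g^2/4+g(v-g/2)+Jr .
\label{U}
\end{equation}
A Lorentzian distribution of $U$ with center $\re Z$ and half-width $\im Z$
remains Lorentzian~\cite{MPR15}. For such distributions,
\begin{equation}
\dot Z=Z^2+\eta+I,\qquad v-g/2+i\pi r=\int Z\,dh .
\label{Z}
\end{equation}

\subsection{Identical neurons}

If all cells fire asynchronously, then $v=g/2$, and by Eq.~\eqref{U} the gap
junctions supply a current $g^2/4$. For identical neurons, Eq.~\eqref{Z} has a
fixed point $Z=i\omega/2$ whenever $4\eta=\omega^2-2j\omega-g^2$ with
$\omega>0$. Silent neurons with $\eta>-g^2/4$ thus have a persistent state,
even for $J\le0$. However, its eigenvalues solve
$$\lambda^2-g\lambda+\omega^2-j\omega=0 .$$
They add up to $g$, so the state is unstable. Heterogeneity opposes this
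synchronizing instability, but there is little room for it. For $J\le0$, a
silent cell takes part in an asynchronous state only if $-g^2/4<\eta<0$. The
problem is whether so narrow a range of currents can prevent synchrony.

\section{Characteristic equation}
\label{secIII}

In an \emph{asynchronous state} the input $I$ is constant. Neurons with
$\eta+I=\omega^2/4>0$ fire with angular frequency $\omega$ and have
$Z=i\omega/2$. Neurons with $\eta+I=-k^2/4\le0$ rest at the lower equilibrium,
$Z=-k/2$. The measure $h$ splits accordingly into a measure $\mu$ of
frequencies $\omega>0$ and a measure $\nu$ of decay rates $k\ge0$, whose
masses add up to one. We call the state \emph{persistent} if $\mu\ne0$, that
is if $r>0$, and \emph{fully active} if $\nu=0$.

For a persistent state, let $x=\max\operatorname{supp}\mu$.
Equations~\eqref{U} and \eqref{Z} give
\begin{equation}
4I=g^2+2j\int\omega\,d\mu-2g\int k\,d\nu ,\qquad 4\eta_+=x^2-4I .
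\label{self}
\end{equation}
Conversely, any pair $(\mu,\nu)$ determines $I$ through Eq.~\eqref{self}, and
hence a distribution $h$ for which it is an asynchronous state.

We linearize Eq.~\eqref{Z} as $\delta\dot Z=2Z\,\delta Z+\delta I$. There is a
mode with $\delta I\propto e^{\lambda t}$ and $\re\lambda>0$ precisely when
$\lambda$ is a zero of
\begin{equation}
F(\lambda)=1-\int\frac{g\lambda+j\omega}{\lambda^2+\omega^2}\,d\mu(\omega)
-\int\frac{g}{\lambda+k}\,d\nu(k) .
\label{F}
\end{equation}
In this case the state is \emph{linearly unstable}; see~\cite{HM03} for
related equations for chemical synapses. If $\mu$ and $\nu$ have bounded
support, then Eqs.~\eqref{self} and \eqref{F} imply
\begin{equation}
\ln F(\lambda)=-\frac{g}{\lambda}-\frac{2I}{\lambda^2}+O(\lambda^{-3}),
\qquad \lambda\to\infty .
\label{trace}
\end{equation}
The function that decides stability therefore also encodes the current that
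keeps the cells firing. Our analysis rests on this identity.

\section{Analysis of the characteristic equation}
\label{secIV}

\subsection{The critical current}

We define the frequencies $\omega_n=g/(\beta+n\pi)$, $n=0,1,\dots$, and the
critical current
\begin{equation}
\eta_c(g,J)=\frac{\omega_0^2}{4}-\frac12\sum_{n=0}^\infty\omega_n^2
=-\frac{g^2}{4}\left[\frac1{\beta^2}
+2\sum_{n=1}^\infty\frac1{(\beta+n\pi)^2}\right]<0 .
\label{etac}
\end{equation}

\begin{theorem}
\label{th1}
Let $g>0$, $J\in\mathbb R$ and $\eta_1>\eta_c$. There is a smooth, compactly
supported density of currents with $\eta_+<\eta_1$ that has a fully active
state with the following properties:
(i) $\mu$ has a smooth density with compact support in $(0,\infty)$;
(ii) $F$ extends continuously to $\re\lambda\ge0$ and has no zero there.
\end{theorem}

These states have continuous spectrum on the imaginary axis, so their
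nonlinear stability needs a separate argument. We introduce phases by
$V=g/2+(\omega/2)\tan(\theta/2)$; in the asynchronous state they are uniformly
distributed. Let $c_n(\omega)$ be the initial mean of $e^{in\theta}$ among the
neurons of frequency $\omega$. We take norms of $c_n$ on a fixed compact
interval in $(0,\infty)$ whose interior contains $\operatorname{supp}\mu$.

\begin{theorem}
\label{th2}
Consider a fully active state with properties (i) and (ii) and firing rate
$r_*$. For every integer $L\ge2$ there are $\epsilon_0,C>0$ such that, if
$\epsilon=\sum_{n\ge1}2^n\|c_n\|_{C^{L+2}}\le\epsilon_0$, then
Eq.~\eqref{cont} has a global solution, unique among those with continuous
$I(t)$, and
$$|r(t)-r_*|+|v(t)-g/2|\le C\epsilon\,(1+t)^{-L}.$$
\end{theorem}

The initial voltages need not be Lorentzian distributed. Taking $\eta_1<0$ in
Theorem~\ref{th1}, we obtain silent neurons that fire forever, and whose
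firing rate recovers from small perturbations. The next result shows that
$\eta_c$ cannot be improved.

\begin{theorem}
\label{th3}
Let $g>0$ and $\eta_+<\eta_c$. If $J\le0$, every persistent state is linearly
unstable. If $J>0$, every fully active state is linearly unstable.
\end{theorem}

The idea behind Theorems~\ref{th1} and \ref{th3} is the following. In a fully
active state with finitely many frequencies, the zeros of $F$ add up to $g$,
as they do for identical neurons. This total growth rate cannot be removed. It
can, however, be shared among so many modes that the share of each one tends
to zero. We describe the limit by a measure $\sigma$ of mass $g$, which
records at which frequencies the growth rate is placed, and by its transform
\begin{equation}
H(\lambda)=\int\frac{\lambda\,d\sigma(y)}{\lambda^2+y^2}.
\label{H}
\end{equation}
In {\it Appendix A} we prescribe $\sigma$ and reconstruct the currents from
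it. In {\it Appendix C} we show that it is optimal to concentrate $\sigma$ at
zero frequency.

\subsection{Networks with electrical coupling only}

For $J=0$, Eq.~\eqref{etac} gives
\begin{equation}
\eta_c=-\left(\frac14-\frac1{\pi^2}\right)g^2\approx-0.149\,g^2 .
\label{etac0}
\end{equation}
For $-g^2/4<\eta_+<\eta_c$ persistent states can exist, but no distribution of
currents makes them stable.

The states of Theorem~\ref{th1} are particularly simple in this case.
Equation~\eqref{F} gives $F(\lambda)+F(-\lambda)=2$, while the construction
gives $F(-\lambda)/F(\lambda)=e^{2H}$. Hence
\begin{equation}
F=1-\tanh H ,
\label{tanh}
\end{equation}
which cannot vanish. In the optimal limit $H\to g/\lambda$, and
$$\tanh\frac g\lambda=\sum_{n=0}^\infty\frac{8}{\pi^2(2n+1)^2}\,
\frac{g\lambda}{\lambda^2+\omega_n^2},\qquad
\omega_n=\frac{2g}{(2n+1)\pi}.$$
The limiting population thus consists of infinitely many groups. About $81\%$
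of the cells have the current $\eta_c$ and fire at the rate $g/\pi^2$. Another
$9\%$ fire three times more slowly, $3\%$ five times more slowly, and so on.

\subsection{Networks with electrical and chemical coupling}

At fixed $g$, the critical current increases with $\beta$. Inhibition
therefore makes persistent states harder to obtain, but its effect saturates:
\begin{equation}
\eta_c\ \nearrow\ -\left(\frac1{12}-\frac1{4\pi^2}\right)g^2
\approx-0.058\,g^2\qquad\text{as }J\to-\infty .
\end{equation}
For inhibition of any strength, some population with all its currents below
$-0.058\,g^2$ has a stable persistent state. The distribution depends on $J$,
and the mean firing rate is small for strong inhibition, since $I>0$ requires
$r_*<g^2/(4|J|)$.

For excitation, $\eta_c\to-J^2/(4\pi^2)$ as $g\to0$. This is the current at
which a persistent state of identical, chemically coupled neurons first
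appears. Equation~\eqref{etac} thus connects the states found here with the
familiar ones sustained by recurrent excitation.

For $J>0$ we have not excluded stable states with $\eta_+<\eta_c$ in which
some of the cells rest. Equation~\eqref{self} confines such states to
$-(g^2+j^2)/4\le\eta_+<\eta_c$.

\section{Conclusion and discussion}
\label{secV}

We have shown that gap junctions can sustain stable asynchronous firing in an
infinite population of silent QIF neurons. Without excitation,
Eq.~\eqref{etac} is the exact threshold for this to be possible. The effect
does not rely on a depolarizing spike shape. A ratio $a$ between the peak and
reset amplitudes only replaces $J$ by $J+g\ln a$~\cite{MP20}, and $\eta_c$ is
negative for every value of this coupling.

Our results do not contradict the view that electrical synapses typically
destroy persistent states~\cite{Erm06,PDR+19}, because the distributions we
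construct are finely tuned. Property (ii) survives $C^1$-small changes of the
density of $\mu$ within a fixed interval, but the margin is narrow. For
example, if $J=0$ and $\eta_+<0$, our measure $\sigma$ has mass $g$ on an
interval shorter than $g$. Then $\re H>\pi/2$ somewhere on the imaginary axis,
and Eq.~\eqref{tanh} gives $|F|<2/(e^\pi-1)\approx0.09$ there.

For $J=0$ and $\nu=0$, Eq.~\eqref{F} is also the characteristic function of
the incoherent state of the Kuramoto model with coupling $K=2g$ and an even
frequency density~\cite{SM91}. Theorems~\ref{th1} and \ref{th3} then have the
following consequence. If such a density is supported in $[-x,x]$, incoherence
is unstable for $K>\pi x$, and for every $0<K<\pi x$ some such density makes it
stable. The uniform density reaches only $K=4x/\pi$. That the shape of the
density can change the stability of incoherence in unexpected ways was shown
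in~\cite{OW12}. The extremal object is classical in operator theory: for $J=0$
the numbers $\pm i\omega_n$ are the eigenvalues of the skew-symmetric part of
the Volterra operator $2g\int_0^t$ on $L^2(0,1)$. This operator has a
symmetric part of rank one, but no eigenvalues~\cite{GK70}.

Apart from excitatory states with resting cells, two questions remain open.
Theorem~\ref{th3} concerns stationary states, and does not rule out collective
oscillations below $\eta_c$. Moreover, all our results are for
Eq.~\eqref{cont}, and we have not determined how long the persistent states
last in finite networks.

\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section*{Appendix A: Construction of the persistent states}

Here we prove Theorem~\ref{th1}. We write down a function without zeros, and
then show that it has the form of Eq.~\eqref{F}.

\subsection*{From $\sigma$ to the distribution of currents}

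Let $0<\delta<X$. Let $\sigma$ have mass $g$ and a smooth density $\sigma'$
that is positive on $(\delta,X)$ and zero elsewhere. By the Plemelj formulas,
the function Eq.~\eqref{H} has smooth boundary values
$$H(i\omega\pm0)=\pm u(\omega)-i\phi(\omega),\qquad
u=\frac\pi2\sigma',\qquad
\phi(\omega)=\text{p.v.}\!\int\frac{\omega\,d\sigma(y)}{\omega^2-y^2},
\qquad\omega>0 .$$
We put $\gamma=\phi+\pi/2-\beta$ and assume that
\begin{equation}
\beta-\pi<\phi(\omega)<\beta\qquad\text{at }\omega=\delta\text{ and }\omega=X .
\label{edge}
\end{equation}
On $(\delta,X)$ we define
\begin{equation}
\vartheta=\arg(\cos\gamma+i\tanh u\,\sin\gamma),\qquad
|\vartheta-\gamma|<\pi/2 .
\label{theta}
\end{equation}
Near the endpoints Eq.~\eqref{edge} gives $|\gamma|<\pi/2$, so that
$\vartheta=\arctan(\tanh u\tan\gamma)$. Hence $\vartheta$ remains smooth when
extended by zero. Equation~\eqref{theta} also shows that
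$\sinh(u-i\vartheta)$ is a positive multiple of $e^{-i\gamma}$ on
$(\delta,X)$.

Now set
\begin{equation}
F(\lambda)=\exp\left[-H(\lambda)
-\frac2\pi\int_0^X\frac{y\,\vartheta(y)\,dy}{\lambda^2+y^2}\right].
\label{Fcon}
\end{equation}
This function is analytic off the segments $\pm i[\delta,X]$ and is bounded
away from zero. Its boundary values are
$F(i\omega\pm0)=Ee^{i\phi}e^{\mp(u-i\vartheta)}$, with $E(\omega)$ smooth and
positive. Since $e^{i(\phi-\gamma)}=e^{i(\beta-\pi/2)}$ is a positive multiple
of $g-ij$, we find
$$F(i\omega+0)-F(i\omega-0)=-2Ee^{i\phi}\sinh(u-i\vartheta)
=-\pi(g-ij)\,\mu'(\omega),$$
where $\mu'$ is smooth, positive on $(\delta,X)$, and zero elsewhere. On the
other hand,
\begin{equation}
\frac{g\lambda+j\omega}{\lambda^2+\omega^2}
=\frac12\left[\frac{g-ij}{\lambda-i\omega}+\frac{g+ij}{\lambda+i\omega}\right].
\label{pf}
\end{equation}
The right-hand side of Eq.~\eqref{F}, with $d\mu=\mu'd\omega$ and $\nu=0$,
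therefore has the same jumps as Eq.~\eqref{Fcon} on both segments. The
difference of the two functions is entire and vanishes at infinity, so they
coincide.

The coefficient of $1/\lambda$ shows that $\mu$ has mass one. We have thus
obtained a fully active state with properties (i) and (ii), whose currents
$\eta=\omega^2/4-I$ have a smooth, compactly supported density. By
Eq.~\eqref{trace},
\begin{equation}
I=\frac1\pi\int_0^Xy\,\vartheta(y)\,dy,\qquad 4\eta_+=X^2-4I .
\label{Icon}
\end{equation}

\subsection*{Approach to the critical current}

Fix $X>\omega_0=g/\beta$. For small $\epsilon>0$ take $\delta=\epsilon^3$ and
$\sigma=(1-\epsilon')\sigma_1+\epsilon'\sigma_2$. Here $\sigma_1$ and
$\sigma_2$ have mass $g$ and smooth densities, $\sigma_1$ is supported in
$[\epsilon,2\epsilon]$, and $\sigma_2'$ is positive exactly on $(\delta,X)$.
We choose $\epsilon'\in(0,\epsilon)$ so small that $\epsilon'\sigma_2$
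contributes at most $\epsilon$ to $u$ and $\phi$, uniformly in $\omega$. As
$\epsilon\to0$, we have $\phi=O(\epsilon)$ on $(0,\delta]$ and
$\phi(X)\to g/X<\beta$. Thus Eq.~\eqref{edge} holds.

For fixed $y\in(0,X)$ we have $u(y)\to0$ and $\phi(y)\to g/y$. Unless $y$ is
one of the $\omega_n$, it follows that $\vartheta(y)$ tends to the multiple of
$\pi$ nearest to $g/y+\pi/2-\beta$. This multiple is $\pi N(y)$, where $N(y)$
is the number of $\omega_n$ larger than $y$. Moreover,
$|\vartheta-\phi|\le\pi$ on $(0,X)$, and
$$\int_0^Xy\,\phi(y)\,dy
=\int\left[X-\frac y2\ln\frac{X+y}{X-y}\right]d\sigma_1(y)+O(\epsilon)
\ \to\ gX .$$
We apply dominated convergence to $y(\vartheta-\phi)$ in Eq.~\eqref{Icon} and
obtain
$$I\to\int_0^XyN(y)\,dy=\frac12\sum_{n\ge0}\omega_n^2 .$$
Hence $\eta_+\to\eta_c+(X^2-\omega_0^2)/4$. Choosing $X$ close to $\omega_0$
completes the proof.

\setcounter{equation}{0}
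\renewcommand{\theequation}{B\arabic{equation}}
\section*{Appendix B: Nonlinear stability}

We prove Theorem~\ref{th2} following the Volterra equation approach to Landau
damping in the Kuramoto model~\cite{FGG16,Die16}. In our case the mean fields
involve all Fourier modes of the phase density. We handle them with a M\"obius
representation of the kind used in~\cite{PCP23}.

\subsection*{Closed equation for the input}

Let $I_*$ be the stationary input, and let
$$\zeta=v-g/2+i\pi(r-r_*),\qquad q=I-I_*=\re[(g-ij)\zeta] .$$
With $b=iq/\omega$, the variable $W=e^{i\theta}$ obeys
$\dot W=i\omega W+b(1+W)^2$. For any continuous $q$, the solution is the
automorphism of the unit disk $W=z+e^{i\omega t}YW_0/(1-SW_0)$, where
\begin{equation}
z(t)=\int_0^te^{i\omega(t-t')}b\,(1+z)^2dt',\qquad
Y(t)=\exp\int_0^t2b\,(1+z)\,dt',\qquad
S(t)=\int_0^te^{i\omega t'}b\,Y\,dt' .
\label{zYS}
\end{equation}
In particular $|z|<1$. With $\Pi=S-e^{i\omega t}Y/(1+z)$ and $|W_0|<1$,
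\begin{equation}
\frac{1-W}{1+W}=\frac{1-z}{1+z}
-\frac{2e^{i\omega t}Y}{(1+z)^2}\sum_{n\ge1}\Pi^{n-1}W_0^n .
\label{series}
\end{equation}
Here $|\Pi|=1$, because $1/\Pi$ is the preimage of $W=-1$.

For the neurons of frequency $\omega$, the quantity $v-g/2+i\pi r$ is the
limit as $\varrho\nearrow1$ of the phase average of
$(i\omega/2)(1-\varrho W)/(1+\varrho W)$. Indeed, the Poisson kernel gives the
flux through $\theta=\pi$, and its conjugate gives the principal value. As a
function of $W_0$, the last fraction has positive real part, so its Taylor
coefficients are bounded uniformly in $\varrho$. Since $\sum|c_n|<\infty$, we
may average Eq.~\eqref{series} term by term. Writing $\langle\cdot\rangle$ for
the integral over $\mu$, we get
\begin{equation}
\zeta(t)=\int_0^tq(t')\left\langle e^{i\omega(t-t')}
\frac{[1+z(t')]^2}{1+z(t)}\right\rangle dt'
-i\left\langle e^{i\omega t}\frac{Y}{(1+z)^2}
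\sum_{n\ge1}\Pi^{n-1}\omega c_n\right\rangle .
\label{zeta}
\end{equation}
Equation~\eqref{cont} is thus equivalent to $q=\re[(g-ij)\zeta]$ with $\zeta$
given by Eq.~\eqref{zeta}. The right-hand side of Eq.~\eqref{zeta} is locally
Lipschitz in $q\in L^1(0,t)$, so Gronwall's inequality gives uniqueness.

\subsection*{Decay estimates}

Consider the functions $f(\omega)=\int e^{i\omega s}dm(s)$, with $m$ a complex
measure, for which
$$\|f\|=\int(1+s_-)^L\,d|m|(s)<\infty,\qquad s_-=\max(-s,0).$$
They form a Banach algebra in which $\|e^{i\omega t}\|=1$ for $t\ge0$. The
Fourier transform of $\mu$ decays faster than any power, and
$1+t\le(1+|t+s|)(1+s_-)$. Therefore
\begin{equation}
|\langle e^{i\omega t}f\rangle|\le C\|f\|\,(1+t)^{-L},\qquad t\ge0 .
\label{mix}
\end{equation}
We multiply $1/\omega$ and $\omega c_n$ by a smooth cutoff equal to one on
$\operatorname{supp}\mu$, which leaves Eq.~\eqref{zeta} unchanged. They then
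belong to the closed ideal of functions with absolutely continuous $m$, and
$\|\omega c_n\|\le C\|c_n\|_{C^{L+2}}$. On this ideal, multiplication by
$e^{i\omega t}$ is strongly continuous in $t$.

Let $[q]=\sup_{t\ge0}(1+t)^L|q(t)|$ be small, and note that
$\int|q|\,dt\le[q]$. The equation for $z$ in Eq.~\eqref{zYS} is then a
contraction in the ideal. Uniformly in $t$,
$$\|z\|+\|Y-1\|+\|S\|\le C[q],\qquad\|\Pi\|\le3/2,$$
and all four functions are Lipschitz in $q$. We replace the fraction in the
first term of Eq.~\eqref{zeta} by one, and collect everything else in a
remainder:
\begin{equation}
q=\mathcal K*q+\mathcal N(q),\qquad
\mathcal K(t)=\langle g\cos\omega t+j\sin\omega t\rangle .
\label{volt}
\end{equation}
The convolution of $(1+t)^{-L}$ with itself is at most $C(1+t)^{-L}$. Together
with Eq.~\eqref{mix}, this gives
$$[\mathcal N(q)]\le C([q]^2+\epsilon),\qquad
[\mathcal N(q)-\mathcal N(\tilde q)]
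\le C([q]+[\tilde q]+\epsilon)\,[q-\tilde q].$$

The Laplace transform of $\mathcal K$ is $1-F$. Its resolvent kernel
$\mathcal R$ therefore has the transform $(1-F)+(1-F)^2/F$. By (i) and (ii),
the second term is smooth on $\re\lambda\ge0$ and is $O(|\lambda|^{-2})$
together with all its derivatives. Hence $\mathcal R$, like $\mathcal K$,
decays faster than any power. Equation~\eqref{volt} becomes
$q=\mathcal N(q)+\mathcal R*\mathcal N(q)$. For small $\epsilon$, this is a
contraction on a ball $[q]\le C\epsilon$ of continuous functions. Finally,
Eqs.~\eqref{zeta} and \eqref{mix} give $[\zeta]\le C\epsilon$, as claimed.

\setcounter{equation}{0}
\renewcommand{\theequation}{C\arabic{equation}}
\section*{Appendix C: Instability below the critical current}

To prove Theorem~\ref{th3}, consider a persistent state with $j\le0$ or
$\nu=0$, and suppose that $F$ has no zero with $\re\lambda>0$. We must show
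that $\eta_+\ge\eta_c$.

\subsection*{A positivity property}

Since $F(\infty)=1$, we have $F(\kappa)>0$ for all real $\kappa>0$. We claim
that this fact alone, whatever the total mass of $\mu$ and $\nu$, implies
\begin{equation}
Q(y)\equiv1-j\int\frac{d\mu(\omega)}{\omega+y}
-\int\frac{gk+jy}{k^2+y^2}\,d\nu(k)\ \ge\ 0,\qquad y>0 .
\label{Q}
\end{equation}
If $j=0$, the limit $\kappa\to0$ gives $g\int d\nu/k\le1$. If $j>0$ and
$\nu=0$, it gives $j\int d\mu/\omega\le1$. In both cases Eq.~\eqref{Q}
follows.

If $j<0$, put $\alpha=2-2\beta/\pi\in(0,1)$, so that
$\cot(\pi\alpha/2)=-j/g$. Consider the probability density
$$w(\kappa)=\frac2\pi\cos\frac{\pi\alpha}2\;
\frac{y^{1+\alpha}\kappa^{-\alpha}}{\kappa^2+y^2},\qquad\kappa>0 .$$
We use partial fractions and the formula
$\int_0^\infty\kappa^{s}(\kappa^2+y^2)^{-1}d\kappa
=\pi y^{s-1}/[2\cos(\pi s/2)]$, $|s|<1$, to find
$$\int_0^\infty\frac{g\kappa+j\omega}{\kappa^2+\omega^2}\,w\,d\kappa
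=\frac j{\omega+y},\qquad
\int_0^\infty\frac{g\,w\,d\kappa}{\kappa+k}
=\frac{gk+jy}{k^2+y^2}
+\frac{g\,y^{1+\alpha}k^{-\alpha}}{(k^2+y^2)\sin(\pi\alpha/2)} .$$
The first integrand changes sign once, from negative to positive, and its
integral is negative. Its integral over $(\epsilon,\infty)$ is therefore at
least $j/(\omega+y)$ for every $\epsilon>0$. Hence
$$0\le\int_\epsilon^\infty Fw\,d\kappa
\le1-j\int\frac{d\mu}{\omega+y}
-\int d\nu\int_\epsilon^\infty\frac{g\,w\,d\kappa}{\kappa+k},$$
and Eq.~\eqref{Q} follows by monotone convergence as $\epsilon\to0$.

\subsection*{Approximation by finitely many currents}

Given $\delta>0$, we modify the measures in four steps.
\begin{enumerate}
\item Discard the part of $\nu$ with $k>1/\delta$, and move each remaining $k$
to the next strictly larger multiple of $\delta$. This does not decrease
$F(\kappa)$, so Eq.~\eqref{Q} still holds.
\item Multiply both measures by $1-\delta$. Now $Q\ge\delta$.
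\item Round each $\omega$ up to a multiple of $2^{-N}x$. If $j\ge0$, this does
not decrease $Q$. If $j<0$, the resulting functions $Q_N$ are continuous on
$[0,\infty]$ and increase with $N$ to a limit that is at least $\delta$. By
compactness, we can choose $N>1/\delta$ with $Q_N>0$ on $[0,\infty]$.
\item Divide all weights, frequencies and decay rates by the total mass. This
restores unit mass and only rescales the arguments of $F$ and $Q$.
\end{enumerate}
As $\delta\to0$, the new values of $x$ and $I$ converge to the original ones,
and $F$ converges locally uniformly in $\re\lambda>0$. By Eq.~\eqref{pf}, the
zeros in this half-plane satisfy $|\lambda|\le x+\sqrt{g^2+j^2}$. By Hurwitz's
theorem, their real parts tend to zero uniformly. In the next two steps, $F$,
$Q$ and $I$ refer to one such approximation.

\subsection*{Location of the zeros}

We use a phase argument of Hermite--Biehler type. Let $x_0>\dots>x_{p-1}>0$ be
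the atoms of $\mu$, and $0<k_1<\dots<k_n$ those of $\nu$. The rational
function $F$ has $2p+n$ zeros. Away from its poles,
$$\re F(iy)-\cot\beta\,\im F(iy)=Q(y)>0,\qquad y\ge0 .$$
Thus $F(iy)\prod_a(y^2-x_a^2)$ never vanishes. Let $\varphi(y)$ be its
continuous argument, with $\varphi(\infty)=0$. Then $\sin(\beta-\varphi)$ has
the sign of $\prod_a(y^2-x_a^2)$. Near $x_a$, the function $F(iy)$ is
asymptotic to a positive multiple of $(j+ig)/(y^2-x_a^2)$, so that
$\varphi(x_a)\equiv\beta+a\pi$ modulo $2\pi$. Following $\varphi$ from
$y=\infty$ down to $y=0$, where $F$ is real, we conclude that
\begin{equation}
\varphi(x_a)=\beta+a\pi,\qquad\varphi(0)=p\pi .
\label{levels}
\end{equation}

Counting conjugate zeros together, each zero in the right half-plane and each
pole $-k_b$ contributes $\pi/2$ to $\varphi(0)$. Each zero in the left
half-plane contributes $-\pi/2$. Hence there are exactly $2p$ zeros
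$\lambda_m$ in the right half-plane, and $n$ in the left one. Since
$F(0)=Q(0)>0$, the signs of $F$ next to the poles $-k_b$ show that the latter
zeros are real numbers $-\ell_b$, with $k_{b-1}<\ell_b<k_b$ and $k_0=0$.
Consequently,
\begin{equation}
\varphi(y)=\sum_m\arccot\frac{y-\im\lambda_m}{\re\lambda_m}
+\sum_b\int_{\ell_b}^{k_b}\frac{y\,dk}{y^2+k^2},
\label{phase}
\end{equation}
where $\arccot$ takes values in $(0,\pi)$. With $d=\sum_b(k_b-\ell_b)$,
Eq.~\eqref{trace} gives
\begin{equation}
g=\sum_m\lambda_m+d,\qquad
4I=2\sum_ax_a^2+\sum_m\lambda_m^2-\sum_b(k_b^2-\ell_b^2).
\label{sums}
\end{equation}

We can now eliminate the resting cells. If $n>0$, the last sum in
Eq.~\eqref{phase} is strictly smaller than $d/y$. For a large even $M$ with
$d/M<\delta$, it is therefore smaller than $M\arctan[d/(My)]$ at all the
points $y=x_a$. In this case we append $M$ copies of $d/M$ to the list of the
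$\lambda_m$. In either case the list now has even length $2\hat p$, and
$\sum_m\lambda_m=g$.

Let $\hat\varphi$ be the first sum in Eq.~\eqref{phase}, taken over this list.
It decreases strictly from $\hat p\pi$ to $0$ on $[0,\infty)$. For
$0\le a<\hat p$, define $\hat x_a$ by $\hat\varphi(\hat x_a)=\beta+a\pi$. By
Eq.~\eqref{levels}, $\hat x_a\ge x_a$ for $a<p$. Every $x_a^2$ enters
$4I-x_0^2$ with a positive coefficient, so Eq.~\eqref{sums} yields
\begin{equation}
4I-x_0^2\le\Sigma-\hat x_0^2,\qquad
\Sigma=2\sum_a\hat x_a^2+\sum_m\lambda_m^2 .
\label{compare}
\end{equation}

\subsection*{An integral formula}

Let $P(\lambda)=\prod_m(\lambda-\lambda_m)$, and consider the monic polynomial
$$T(\lambda)=\frac{(g+ij)P(-\lambda)+(g-ij)P(\lambda)}{2g}.$$
For $y>0$, $T(\pm iy)$ is a nonzero multiple of
$\sin[\beta\pm\hat\varphi(y)]$. The $2\hat p$ zeros of $T$ are therefore
$-i\hat x_a$ and $ix_a'$, where $\hat\varphi(x_a')=\pi-\beta+a\pi$. Comparing
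the leading coefficients of $T$ and $P$, we obtain
\begin{equation}
\sum_a(\hat x_a-x_a')=j,\qquad
\sum_a(\hat x_a^2+x_a'^2)=g^2+j^2-\sum_m\lambda_m^2 .
\label{vieta}
\end{equation}
For real $\lambda>0$ we have $P(-\lambda)>0$, and the ratio
$B=P(\lambda)/P(-\lambda)$ lies in $(-1,1)$. Computing $\arg T(\lambda)$ in
two ways gives
$$\sum_a\left[\arctan\frac{\hat x_a}\lambda-\arctan\frac{x_a'}\lambda\right]
=\arctan\left(\cot\beta\,\frac{1-B}{1+B}\right).$$
We combine this with Eq.~\eqref{vieta} and with
\begin{equation}
\int_0^\infty\left[y-\lambda\arctan\frac y\lambda\right]d\lambda
=\frac{\pi y^2}4,\qquad y\ge0 ,
\label{int}
\end{equation}
and arrive at
\begin{equation}
\Sigma=g^2+j^2+\frac4\pi\int_0^\infty
\left[j-\lambda\arctan\left(\cot\beta\,\frac{1-B}{1+B}\right)\right]d\lambda .
\label{Sigma}
\end{equation}

\subsection*{The limit $\delta\to0$}

The $\lambda_m$ stay bounded, their real parts add up to $g$, and
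$\max_m\re\lambda_m\to0$. Along a subsequence, the measures with weights
$\re\lambda_m$ at the points $|\im\lambda_m|$ converge to a measure $\sigma$
of mass $g$, and $\hat x_0$ converges to a number $X>0$. For $\lambda>0$,
$$B=\prod_m\left(1-\frac{2\re\lambda_m}{\lambda+\bar\lambda_m}\right)
\to e^{-2H(\lambda)},$$
with $H$ given by Eq.~\eqref{H}. For odd $l$ we have
$|\re\lambda_m^l|\le l|\lambda_m|^{l-1}\re\lambda_m$. Hence
$\ln B=-2g/\lambda+O(\lambda^{-3})$ for large $\lambda$, uniformly in
$\delta$. The integrand in Eq.~\eqref{Sigma} is thus bounded by
$C/(1+\lambda^2)$, and
$$\Sigma\to\Sigma[H]\equiv g^2+j^2
+\frac4\pi\int_0^\infty[j-\lambda\,\Theta(H(\lambda))]\,d\lambda,\qquad
\Theta(H)=\arctan(\cot\beta\tanh H).$$

No term of $\hat\varphi(\hat x_0)$ exceeds $\beta$, so that
$|\im\lambda_m|\le\hat x_0-\cot\beta\,\re\lambda_m$. Thus $\sigma$ is
supported in $[0,X]$. For fixed $\omega>X$, the inequality
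$\hat\varphi(\omega)\le\beta$ becomes
$\int\omega\,d\sigma/(\omega^2-y^2)\le\beta$ in the limit. We let
$\omega\searrow X$ and also pass to the limit in Eq.~\eqref{compare}. For the
original state this gives
\begin{equation}
-4\eta_+\le\Sigma[H]-X^2,\qquad
\int\frac{X\,d\sigma(y)}{X^2-y^2}\le\beta .
\label{var}
\end{equation}

Equation~\eqref{Sigma} and the same limit also apply to
$P=(\lambda-g/M)^M$ with even $M\to\infty$. In that case $H=g/\lambda$, and
$\hat x_a=(g/M)\cot[(\beta+a\pi)/M]$ tends to $\omega_a$ from below. Therefore
$\Sigma[g/\lambda]=2\sum_n\omega_n^2$. By Eqs.~\eqref{etac} and \eqref{var},
it remains to show that
\begin{equation}
\Sigma[H]-\Sigma[g/\lambda]\le X^2-\omega_0^2 .
\label{goal}
\end{equation}

\subsection*{Optimal choice of $\sigma$}

We have $0<H\le g/\lambda$, and Eq.~\eqref{var} implies
$X\ge g/\beta=\omega_0$. If $j\le0$, the function $\Theta$ is nonincreasing.
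The left-hand side of Eq.~\eqref{goal} is then at most zero, and the
inequality holds.

If $j>0$, let $\xi=g^{-1}\int y^2d\sigma$. We apply Jensen's inequality in the
variable $y^2$. In Eq.~\eqref{var} it gives $\xi\le X(X-\omega_0)$, and in
Eq.~\eqref{H} it then gives
$$H(\lambda)\ge\frac{g\lambda}{\lambda^2+\xi}
\ge H_1(\lambda)\equiv\frac{g\lambda}{\lambda^2+X(X-\omega_0)} .$$
Since $\beta<\pi/2$, we have $\beta\cos\beta\le\sin\beta\le\beta$, so that
$$0<\Theta'(H)=\frac{\sin\beta\cos\beta}{\sin^2\beta+\sinh^2H}
\le\frac{\beta}{\beta^2+H^2}.$$
Integrating this bound from $H_1$ to $g/\lambda$ yields
$$\Theta(g/\lambda)-\Theta(H)
\le\arctan\frac{\omega_0}\lambda-\arctan\frac{H_1}\beta
=\arctan\frac{\omega_0}\lambda+\arctan\frac{X-\omega_0}\lambda
-\arctan\frac X\lambda .$$
By Eq.~\eqref{int},
$\Sigma[H]-\Sigma[g/\lambda]\le X^2-\omega_0^2-(X-\omega_0)^2$. This implies
Eq.~\eqref{goal} and completes the proof of Theorem~\ref{th3}.

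\end{document}
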